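\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Kreiss matrix theorem for constant delay differential equations,
uniform in the delays and coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a system of $n$ ordinary differential equations, the Kreiss matrix theorem says that pseudospectra determine worst-case transient growth up to a factor depending only on $n$. We prove a theorem of this kind for linear autonomous systems of $n$ equations with $m$ constant point delays, in energy norms built from the current value and weighted $L^2$ norms over the delay intervals. Let $K$ be the Kreiss constant of the solution semigroup, which is determined within a factor of two by the pseudospectra of a rescaled $n\times n$ characteristic matrix. Then worst-case growth lies between $K$ and $CK^{2m+1}$, and a quadratic Lyapunov--Krasovskii functional certifies the upper bound. The constant $C$ depends only on $n$ and $m$, and is polynomial in $n$ for fixed $m$. When all dimensions and weights are allowed, the exponent $2m+1$ is optimal for every $m$. The same growth bound holds for difference equations with $m$ delays, whatever their order.
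\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A Kreiss matrix theorem for constant delay equations}
{A Kreiss matrix theorem for constant delay equations}

\section{Introduction}
\label{sec-intro}

A stable linear system can amplify a disturbance enormously before damping it, and the size of the amplification limits what a linearization says about a nonlinear model. For an ordinary differential equation (ODE) $\dot u=Au$ in $\bbC^n$, the resolvent determines this size. The Kreiss matrix theorem~\cite{kreiss}, in the form due to LeVeque and Trefethen~\cite{leveque} and Spijker~\cite{spijker91} (see also~\cite{trefethen}), states that
\[
 K\le \sup_{t\ge0}\|e^{tA}\|\le enK,
 \qquad K=\sup_{\Re z>0}\Re z\,\|(zI-A)^{-1}\|.
\]
The factor $en$ does not depend on $A$. Kreiss also showed that a resolvent bound yields a quadratic Lyapunov function with controlled condition number. Vitse~\cite{vitse} bounded the functional calculus of a matrix under the discrete Kreiss condition, and Li and Zhou~\cite{lizhou} recently found the sharp ratio between the best Lyapunov bound and the true peak.

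In this paper we ask for the corresponding theorem for the delay differential equation (DDE)
\begin{equation}\label{eq-dde}
 \dot u(t)=Au(t)+\sum_{j=1}^m B_ju(t-\tau_j),
 \qquad 0=\tau_0<\tau_1<\dots<\tau_m,
\end{equation}
with $m\ge1$ and $A,B_j\in\bbC^{n\times n}$. Its characteristic matrix is $T(z)=zI-A-\sum_jB_je^{-\tau_jz}$. The closest earlier work is that of Hood and Bindel~\cite{hood}. They bound the peak of the fundamental solution from below by
\begin{equation}\label{eq-kappa0}
 \kappa_0=\sup_{\Re z>0}\Re z\,\|T(z)^{-1}\|,
\end{equation}
and from above by a contour integral that depends on the delay, the coefficients and the position of the spectrum. They do not compare the two bounds. Green and Wagenknecht~\cite{green} obtain approximate lower bounds from the pseudospectra of a discretized generator. Plischke~\cite{plischke} derives upper bounds from Lyapunov--Krasovskii functionals, and Bierkens~\cite{bierkens} constructs equivalent inner products in which a shift of the generator is dissipative. For discretized DDEs, resolvent conditions have given estimates that grow with the order of the companion matrix~\cite{borovykh,spijker97}.

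General semigroup theory does not close the gap. On a Hilbert space, a finite Kreiss constant permits growth like $t^\theta$ for any $\theta<1$~\cite{eisner}, and Arnold's recent general upper bound~\cite{arnold} is accordingly a positive power of $t$.

We show that DDEs behave much better. Measure the state in the energy norm~(\ref{eq-energy}) below. Let $K$ be the Kreiss constant of the solution semigroup, $M$ its peak norm, and $L$ the best bound on $M$ obtainable from a quadratic Lyapunov--Krasovskii functional. Our main result is that
\begin{equation}\label{eq-main}
 K\le M\le L\le (n+1)^{c(m+1)^2}K^{2m+1},
\end{equation}
where $c$ is an absolute constant. Nothing is assumed about the sizes of the coefficients, or about the sizes, ratios or rational dependence of the delays. To our knowledge, no bound with this uniformity has been published, even for one delay.

The exponent in~(\ref{eq-main}) is attained with $n=2m+1$ and suitable weights. Thus the Kreiss theorem is linear for ODEs, cubic for one delay, and quintic for two. The reason is that $m$ delays can create $m+1$ separate time scales. A pulse can gain a factor $K$ on each of the $m$ steps from the fastest scale to the slowest, once more at the slowest scale, and again on each step back. The Kreiss constant registers only the largest of these gains, while the solution experiences their product.

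Section~\ref{sec-prelim} fixes notation and expresses $K$ through $n\times n$ pseudospectra. Section~\ref{sec-exp} contains the scalar estimates on which the proof rests. In Section~\ref{sec-net} we prove the upper bound for an ODE coupled to delay lines, and in Section~\ref{sec-dde} we apply it to DDEs and difference equations. Section~\ref{sec-lower} shows that the exponent is optimal, and Section~\ref{sec-conc} lists what remains open.

\section{Preliminaries}
\label{sec-prelim}

Throughout, $z=x+iy$, the Euclidean norm is written $|\cdot|$, and inner products are linear in the first argument. A hat denotes the Laplace transform. The letter $c$ denotes an absolute constant that may change from line to line.

Fix positive semidefinite matrices $W_1,\dots,W_m$ with $W_m$ positive definite. The state $u_t$ of~(\ref{eq-dde}) consists of $u(t)$ and the history on $(t-\tau_m,t)$, and we give it the norm
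\begin{equation}\label{eq-energy}
 \|u_t\|^2=|u(t)|^2+\sum_{j=1}^m\int_{t-\tau_j}^t u(s)^*W_ju(s)\,ds.
\end{equation}
The choice $W_m=I$, with the other weights zero, gives the unweighted norm of $\bbC^n\times L^2$. The solution operators $S(t)$ form a strongly continuous semigroup. The fundamental solution $\Psi$ has $\Psi(0)=I$ and zero history, so $\|\Psi(t)\|\le\|S(t)\|$.

For any strongly continuous semigroup $S$ on a Hilbert space $\cH$, with generator $\cA$ and resolvent $R(z)=(zI-\cA)^{-1}$, put
\begin{align*}
 K&=\sup_{x>0}x\|R(z)\|,\qquad M=\sup_{t\ge0}\|S(t)\|,\\
 L&=\inf\{\lambda\ge1:\ \text{some $P$ has } I\le P\le\lambda^2I
 \text{ and } S(t)^*PS(t)\le P\text{ for all }t\ge0\}.
\end{align*}
We set $K=\infty$ if the spectrum meets the open right half-plane. Then $1\le K\le M\le L$. For a DDE, $\langle Pu_t,u_t\rangle$ is a nonincreasing quadratic Lyapunov--Krasovskii functional.

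Computing $K$ does not require discretizing $\cA$. For $0<s<\tau_m$ let
\[
 W(s)=\sum_{\tau_j>s}W_j,\qquad \cB(z,s)=\sum_{\tau_j>s}B_je^{-z(\tau_j-s)},
\]
and define
\begin{gather*}
 U(z)=I+\int_0^{\tau_m}e^{-2xs}W(s)\,ds,\qquad
 V(z)=I+\int_0^{\tau_m}\cB(z,s)W(s)^{-1}\cB(z,s)^*\,ds,\\
 \kappa=\sup_{x>0}\,x\,\|U(z)^{1/2}T(z)^{-1}V(z)^{1/2}\|.
\end{gather*}
Equivalently, $\kappa=\sup_{\ve>0}\alpha_\ve/\ve$, where $\alpha_\ve$ is the $\ve$-pseudospectral abscissa of the matrix-valued function $V^{-1/2}TU^{-1/2}$.

\begin{proposition}\label{prop-kappa}
For~(\ref{eq-dde}) with the norm~(\ref{eq-energy}), we have $K\le\kappa+1\le2\kappa$ and $\kappa\le K+1\le 2K$.
\end{proposition}
\begin{proof}
If $T$ is singular somewhere in $x>0$, both constants are infinite. Otherwise, take initial data $u(0)=u_0$ and $u(-s)=\varphi(s)$. For large $x$,
\[
 T(z)\hat u(z)=u_0+\int_0^{\tau_m}\cB(z,s)\varphi(s)\,ds=:\cF(z)(u_0,\varphi).
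\]
Hence $R=R_0+\cE T^{-1}\cF$, where $\cE(z)\xi=(\xi,e^{-zs}\xi)$ and $R_0$ is the Laplace transform of the operators that discard $u_0$ and shift the history. The identity extends analytically to $x>0$. Since $W(s)$ is nonincreasing, the shifts are contractions and $\|R_0\|\le1/x$. Moreover $\cE^*\cE=U$ and $\cF\cF^*=V$. It remains to note that $\kappa\ge1$, because $U,V\ge I$ and $xT(x)^{-1}\to I$ as $x\to\infty$.
\end{proof}

We need two classical results. For a finite sum $f(z)=\sum_tc_te^{tz}$, with $t\ge0$ and $c_t\in\bbC^{k\times k}$, write
\[
 \|f\|_\infty=\sup_{y\in\bbR}\|f(iy)\|,\qquad
 f(\cA)=\sum_tc_t\otimes S(t)\quad\text{on }\cH^k.
\]
Paulsen's theorem~\cite[Theorem 9.1]{paulsen} says that a unital completely bounded homomorphism of an operator algebra becomes completely contractive after a similarity whose condition number is the completely bounded norm. Applied to $f\mapsto f(\cA)$, it gives the following.

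\begin{theorem}[Paulsen]\label{thm-paulsen}
If $\|f(\cA)\|\le\lambda\|f\|_\infty$ for all $k$ and all such $f$, then $L\le\lambda$.
\end{theorem}

The second result is Landau's lemma~\cite[\S3.9]{titchmarsh}, combined with Jensen's formula.

\begin{lemma}[Landau]\label{lem-landau}
Let $p$ be holomorphic on $|z-z_1|\le r$, with $p(z_1)\ne0$ and $|p|\le e^Q|p(z_1)|$ there, where $Q\ge1$. Then $p$ has at most $Q/\log2$ zeros $a$ in $|z-z_1|\le r/2$, and
\[
 \Big|\frac{p'(z)}{p(z)}-\sum_a\frac1{z-a}\Big|\le\frac{cQ}{r}
 \qquad\text{for }|z-z_1|\le r/4.
\]
\end{lemma}

\section{Bounds for quotients of exponential polynomials}
\label{sec-exp}

Let $N\ge2$. We say that an entire function $p$ has \emph{order $N$ with exponents in} a set $\Omega\subset[0,\infty)$ if
\[
 \prod_{i=1}^N\Big(\frac{d}{dz}+\lambda_i\Big)p=0
 \qquad\text{for some }\lambda_1,\dots,\lambda_N\in\Omega.
\]
Such a function is a sum of polynomials times the exponentials $e^{-\lambda_iz}$. From now on, $a\lesssim b$ means $a\le N^cb$.

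The first two lemmas will let us remove long delays from a system while keeping its resolvent bound. They use a zero count from~\cite[Part V]{polya} and an argument in the style of Tur\'an's power sum method~\cite{turan}.

\begin{lemma}\label{lem-arg}
Let $q$ have order $N$ and no zeros in $x>0$. Suppose that, for some integer $k\ge0$, $q(z)/z^k\to1$ uniformly in $y$ as $x\to\infty$. Then
\[
 |q(x_1+iy)|\le(x_2/x_1)^{2N}|q(x_2+iy)|\qquad(0<x_1\le x_2).
\]
\end{lemma}
\begin{proof}
Choose the branch of $\log q$ on $x>0$ for which $\log q-k\log z\to0$. For fixed $y$, $\arg q(x+iy)\to0$ as $x\to\infty$. The function $x\mapsto\Re q(x+iy)$ is a nonzero real solution of the differential equation satisfied by $q$. By Rolle's theorem it has at most $N-1$ zeros, so $|\arg q|<N\pi$. Thus $q^{1/(2N)}$ maps the right half-plane into itself. The Schwarz--Pick lemma gives $|q'/q|\le2N/x$, and we integrate this inequality.
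\end{proof}

\begin{lemma}\label{lem-cut}
Let $p$ and $q$ have order $N$ with exponents in $[0,h/2]\cup[h,\infty)$, and let $q$ be as in Lemma~\ref{lem-arg}. Let $p_0$ and $q_0$ consist of the terms with exponents in $[0,h/2]$. If $x\ge18N/h$, then $q_0(z)\ne0$ and
\[
 \Big|\frac{p_0(z)}{q_0(z)}\Big|\le3\beta,
 \qquad \beta=\max_{x/2\le x'\le x}\Big|\frac{p(x'+iy)}{q(x'+iy)}\Big|.
\]
\end{lemma}
\begin{proof}
Let $f$ be $p$ or $q$, and put $z_k=z+(k-9N)/h$. The sequence $f(z_k)$ satisfies the recurrence with characteristic polynomial $\omega(\zeta)=\prod_i(\zeta-e^{-\lambda_i/h})$. Therefore
\[
 \sum_{k\ge0}f(z_k)\zeta^{-k-1}=\frac{\chi(\zeta)}{\omega(\zeta)}\qquad(|\zeta|>1),
\]
where $\chi$ is the polynomial part of $\omega(\zeta)\sum_{k<N}f(z_k)\zeta^{-k-1}$. On the unit disk, $|\chi|\le N2^N\max_{k<N}|f(z_k)|$.

The roots of $\omega$ that come from exponents at least $h$ lie in $(0,e^{-1}]$, and the others lie in $[e^{-1/2},1]$. The circle $|\zeta|=1/2$ separates the two groups, and $|\omega|\ge10^{-N}$ on it. Since $z=z_{9N}$,
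\[
 |(f-f_0)(z)|
 =\Big|\frac1{2\pi i}\int_{|\zeta|=1/2}\zeta^{9N}\frac{\chi(\zeta)}{\omega(\zeta)}\,d\zeta\Big|
 \le\Big(\frac{40}{512}\Big)^N\max_{0\le k<N}|f(z_k)|.
\]
For these $k$ we have $x/2\le\Re z_k\le x$, so $|q(z_k)|\le4^N|q(z)|$ by Lemma~\ref{lem-arg}. As $160/512<1/2$, it follows that $|q-q_0|\le|q|/2$ and $|p-p_0|\le\beta|q|/2$ at $z$. Both claims follow.
\end{proof}

When the exponents are bounded, a quotient locally resembles a rational function of degree $O(N)$. The growth estimate used to show this is of the kind in~\cite{tijdeman}.

\begin{lemma}\label{lem-local}
There is an absolute constant $C_0\ge1$ with the following property. Let $p,q\not\equiv0$ have order $N$ with exponents in $[0,1]$, let $\phi=p/q$, and let $z_0\in\bbC$. There are a list $Z$ of at most $C_0N$ zeros of $p$ and $q$, including all those in $|z-z_0|\le9$, and signs $e_a=\pm1$, such that
\begin{equation}\label{eq-logder}
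 \Big|\frac{\phi'(z)}{\phi(z)}-\sum_{a\in Z}\frac{e_a}{z-a}\Big|\le C_0N
 \qquad(|z-z_0|\le9).
\end{equation}
\end{lemma}
\begin{proof}
Take $z_0=0$, and let $z_1$ maximize $|p|$ on the closed unit disk. Put $p_k=\prod_{i\le k}(d/dz+\lambda_i)p$. Cauchy's estimates give $|p_k(0)|\le e\,k!\,|p(z_1)|$. Solving $p_k'+\lambda_{k+1}p_k=p_{k+1}$ successively, starting from $p_N=0$, gives
\[
 |p(z)|\le e^{|z|}\sum_{k<N}|p_k(0)|\frac{|z|^k}{k!}.
\]
Hence $|p|\le e^{cN}|p(z_1)|$ on $|z-z_1|\le40$. Apply Lemma~\ref{lem-landau} with $r=40$, do the same for $q$, and subtract.
\end{proof}

The next lemma takes the place of Spijker's lemma. Its first part is an estimate of the type studied in connection with the Weiss conjecture~\cite{jacob}. Given $\gamma\in\bbR$ and $\ell>0$, define for integers $k$
\[
 I_k=[k/\ell,(k+1)/\ell],\qquad
 \Pi_k=\{z:\ \gamma-1/\ell\le x\le\gamma,\ y\in I_k\}.
\]

\begin{lemma}\label{lem-key}
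Let $\phi$ be a quotient of functions of order $N$ with exponents in $[0,\ell]$. Suppose $\phi$ is holomorphic and bounded on the strip $\gamma\le x\le\gamma+1/\ell$, and that $|\phi(z)|\le(x-\gamma)^{-\theta}$ there.
\begin{enumerate}
\item[(a)] If $\theta=1/2$, then $\int_{I_k}|\phi(\gamma+iy)|^2\,dy\lesssim1$ for every $k$.
\item[(b)] If $\theta=1$, then
\begin{equation}\label{eq-pairing}
 \Big|\int_\bbR(\Phi\phi)(\gamma+iy)\,dy\Big|\lesssim\sum_k\sup_{\Pi_k}|\Phi|
\end{equation}
for every entire $\Phi$ for which the sum is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
Translating and rescaling, we may take $\gamma=0$ and $\ell=1$. We may also assume that $\phi=p/q\not\equiv0$. Put $\mu=100C_0N$. By Lemma~\ref{lem-local} we can choose $y_k\in[k,k+1/2]$ so that $iy_k$ has distance at least $1/\mu$ from every zero of $pq$.

Fix $k$, let $\Gamma$ be the segment from $iy_k$ to $iy_{k+1}$, and let $Z$ be the list for $z_0=ik$. It suffices to prove
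\begin{equation}\label{eq-goal}
 \int_\Gamma|\phi|^2\,|dz|\lesssim1\ \text{ in case (a)},\qquad
 \Big|\int_\Gamma\Phi\phi\,dz\Big|\lesssim\sup_{\Pi_k\cup\Pi_{k+1}}|\Phi|\ \text{ in case (b)}.
\end{equation}

\emph{A pointwise bound.}
Let $r(z)=\min(1,\operatorname{dist}(z,Z))$. If $z\in\Gamma$ and $r=r(z)>0$, then~(\ref{eq-logder}) gives $|\phi'/\phi|\le\mu/r$ between $z$ and $z+r/\mu$. Thus $|\phi(z)|\le e|\phi(z+r/\mu)|$, and
\begin{equation}\label{eq-point}
 |\phi(z)|^{1/\theta}\le e^2\mu/r(z).
\end{equation}
Integrating this over all of $\Gamma$ would lose a logarithm. The loss occurs in wide annuli free of zeros and poles, which we treat separately.

\emph{The annuli.}
Choose $\ve\in(0,1)$ so small that the integral of $|\phi|^{1/\theta}$ over $\{z\in\Gamma:r(z)\le\ve\}$ is at most $1$. Let $\cD$ consist of $\ve$, $1/\mu$, and the positive numbers among $|a-b|$ and $|\Re a|$ for $a,b\in Z$. Then $|\cD|\lesssim1$. Consider a component $(s_1,s_2)$ of
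\[
 (\ve,1)\setminus\bigcup_{\sigma\in\cD}[\sigma/\mu,\mu\sigma].
\]
There are at most $|\cD|$ components, and any two are separated by a factor of at least $\mu^2$. Also $s_2\le\mu^{-2}$, and no element of $\cD$ lies in $(s_1/\mu,\mu s_2)$.

Because of this gap, $|a-b|\le s_1/\mu$ is an equivalence relation on the points of $Z$ with $|\Re a|\le s_1/\mu$. In each class choose a member $a$, and call $\zeta=i\Im a$ the center of the class. The class lies within $2s_1/\mu$ of $\zeta$. All other points of $Z$ are at least $\mu s_2/2$ from $\zeta$, and both endpoints of $\Gamma$ are more than $s_2$ from $\zeta$.

For each center $\zeta\in\Gamma$, form the annulus $s_1\le|z-\zeta|\le s_2$. It contains no zero of $pq$, and it meets the imaginary axis in two subsegments of $\Gamma$. On it, $|z-\zeta|/2\le r(z)\le2|z-\zeta|$. Hence annuli from different components are disjoint. Annuli from the same component are disjoint because their centers are more than $2s_2$ apart. Their total number is at most $|\cD||Z|\lesssim1$.

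\emph{Outside the annuli.}
Suppose $z\in\Gamma$ and $2s_1<r(z)<s_2/2$ for some component. A nearest point $b\in Z$ has $|\Re b|\le r(z)$, hence $|\Re b|\le s_1/\mu$. The center $\zeta$ of its class satisfies $s_1<|z-\zeta|<s_2$, and therefore lies on $\Gamma$. So $z$ lies in one of the annuli.

Every remaining point of $\Gamma$ thus has either $r(z)\le\ve$ or $\sigma/(2\mu)\le r(z)\le2\mu\sigma$ for some $\sigma\in\cD$. For a given $\sigma$, the points of the second kind with $r(z)<1$ have measure at most $4\mu\sigma|Z|$. They contribute at most $8\mu^2|Z|$ to the integral of $1/r$. The points with $r(z)=1$ contribute at most $3/2$. By~(\ref{eq-point}), the integral of $|\phi|^{1/\theta}$ over the part of $\Gamma$ outside the annuli is $\lesssim1$.

\emph{Inside an annulus.}
Let the integer $\nu$ be the sum of the signs $e_a$ over the class. By~(\ref{eq-logder}),
\begin{equation}\label{eq-integer}
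 \Big|(z-\zeta)\frac{\phi'(z)}{\phi(z)}-\nu\Big|
 \le\frac{4|Z|}{\mu}+s_2C_0N\le\frac14.
\end{equation}
Integrating the angular derivative of $\log|\phi|$ from the point $\zeta+s$ gives
\begin{equation}\label{eq-circle}
 |\phi(z)|\le e^{\pi/4}|\phi(\zeta+s)|\le3s^{-\theta}
 \qquad(|z-\zeta|=s,\ s_1\le s\le s_2).
\end{equation}

In case (a), put $\eta(s)=s|\phi(\zeta\pm is)|^2$, so that $\eta\le9$. By~(\ref{eq-integer}), $s\eta'/\eta$ is within $1/2$ of the odd integer $1+2\nu$. Thus $\eta$ is monotone and $\eta/s\le2|\eta'|$. Each of the two subsegments therefore contributes at most $18$ to the integral of $|\phi|^2$.

In case (b), Cauchy's theorem in the left half of the annulus replaces the two subsegments by two semicircles. These lie in $\Pi_k\cup\Pi_{k+1}$, and by~(\ref{eq-circle}) each contributes at most $3\pi\sup|\Phi|$. Summing over the annuli proves~(\ref{eq-goal}).
\end{proof}

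\section{Upper bounds for delay networks}
\label{sec-net}

We work with a class of systems that contains~(\ref{eq-dde}) and is closed under adjoints. A \emph{network} with $m\ge1$ lines, of lengths $0<h_1\le\dots\le h_m$, is a system
\begin{equation}\label{eq-net}
 \dot\xi=\sA\xi+\sB w,\qquad v=\sC\xi+\sD w,\qquad w_j(t)=v_j(t-h_j).
\end{equation}
Here $\xi\in\bbC^{n_0}$ with $n_0\ge0$. The vectors $v$ and $w$ have blocks $v_j,w_j\in\bbC^{n_j}$ with $n_j\ge1$, and the four coefficient matrices are arbitrary. The state at time $t$ consists of $\xi(t)$ and the functions $\varphi_j(s)=w_j(t+s)$, $0<s<h_j$. The method of steps defines a strongly continuous semigroup $S$ on
\[
 \cH=\bbC^{n_0}\oplus\bigoplus_{j=1}^mL^2\big((0,h_j);\bbC^{n_j}\big).
\]
Put $d=\sum_{j=0}^mn_j$ and $N=\prod_{j=0}^m(n_j+1)$, so that $N\ge\max(2,d)$. We assume that $K<\infty$.

Let $S_0(t)$ discard $\xi$ and shift each $\varphi_j$ to the left by $t$, filling with zeros, and let $R_0=\hat S_0$. Define $\cF(z):\cH\to\bbC^d$ and $\cE(z):\bbC^d\to\cH$ to be the identity on block $0$, and on block $j\ge1$ to be
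\[
 \varphi_j\mapsto\int_0^{h_j}e^{-zs}\varphi_j(s)\,ds
 \qquad\text{and}\qquad v_j\mapsto e^{-z(h_j-s)}v_j,
\]
respectively. With $E(z)=\bigoplus_je^{-h_jz}I_{n_j}$, the Laplace transform of~(\ref{eq-net}) gives
\begin{equation}\label{eq-res}
 R=R_0+\cE G\cF,\qquad
 G=\Delta^{-1}\begin{bmatrix}I&\sB\\0&\sD\end{bmatrix},\qquad
 \Delta=\begin{bmatrix}zI-\sA&-\sB E\\-\sC&I-\sD E\end{bmatrix}.
\end{equation}

The map $\cE(z)$ sends a null vector of $\Delta(z)$ to an eigenvector of $\cA$. Hence $q=\det\Delta$ has no zeros in $x>0$, and~(\ref{eq-res}) holds on that half-plane. Also $q/z^{n_0}\to1$ uniformly as $x\to\infty$. Each entry of $G$ has the form $p/q$, where $p$ and $q$ are linear combinations of
\begin{equation}\label{eq-monomials}
 z^{\nu_0}e^{-(\nu_1h_1+\dots+\nu_mh_m)z},\qquad0\le\nu_j\le n_j.
\end{equation}
In particular, $p$ and $q$ have order $N$.

For a coordinate $\alpha\in\{1,\dots,d\}$ in block $j\ge1$, put $h_\alpha=h_j$ and
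\[
 \rho_\alpha(x)^2=\int_0^{h_\alpha}e^{-2xs}\,ds.
\]
In block $0$, put $h_\alpha=0$ and $\rho_\alpha=1$. The function $\rho_\alpha$ is nonincreasing and $\sqrt x\,\rho_\alpha$ is nondecreasing. Both $\cE^*\cE$ and $\cF\cF^*$ are diagonal with entries $\rho_\alpha^2$. Since $\|R_0\|\le1/x$, we obtain
\begin{equation}\label{eq-G}
 x\rho_\alpha\rho_\beta|G_{\alpha\beta}(z)|\le2K\qquad(x>0).
\end{equation}

Finally, let $J$ be the unitary operator that fixes $\xi$ and replaces $\varphi_j(s)$ by $\varphi_j(h_j-s)$. Then $\cE(z)^*=\cF(\bar z)J$ and $JS_0(t)^*J=S_0(t)$. Block multiplication shows that
\[
 G=\begin{bmatrix}I&0\\\sC&\sD\end{bmatrix}
 \begin{bmatrix}zI-\sA&-\sB\\-E\sC&I-E\sD\end{bmatrix}^{-1}.
\]
Taking adjoints in~(\ref{eq-res}), we see that $JS(t)^*J$ is the semigroup of the network with coefficients $(\sA^*,\sC^*,\sB^*,\sD^*)$. This network has the same lengths and the same $K$.

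\subsection{Time scales}

Put $\Lambda=18N$ and $\delta_a=h_a/\Lambda$ for $1\le a\le m$. Choose any $\delta_0\in(0,\delta_1]$ and any $\delta_{m+1}\ge\delta_m$. No constant below depends on these two choices. At \emph{level} $a\in\{0,\dots,m\}$ we use
\[
 \gamma=1/\delta_{a+1},\qquad \ell=d\Lambda\delta_a,
\]
and the corresponding sets $I_k$ and $\Pi_k$. Coordinates in blocks $0,\dots,a$ are \emph{short}, and the others are \emph{long}. Set $\sigma_\alpha=\sqrt{h_\alpha}$ in blocks $1,\dots,a$, and $\sigma_\alpha=1$ otherwise.

\begin{lemma}\label{lem-H}
At each level $a$ there is a bounded holomorphic matrix function $H$ on $x\ge\gamma$ with the following properties. If $a=m$, then $H=G$. If $a<m$, then $e^{h_{a+1}z}(G-H)$ is bounded on $x\ge\gamma$. On the line $x=\gamma$, the functions $\phi=\phi_{\alpha\beta}=\sigma_\alpha\sigma_\beta H_{\alpha\beta}/K$ satisfy
\begin{enumerate}
\item[(i)] $|\phi|\lesssim1$ if $\alpha$ and $\beta$ are both long;
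\item[(ii)] $\gamma|\phi|^2\lesssim1$ and $\int_{I_k}|\phi|^2dy\lesssim1$ if exactly one is short;
\item[(iii)] $\gamma\int_{I_k}|\phi|^2dy\lesssim1$ and~(\ref{eq-pairing}) if both are short.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $a<m$ and $2\ell\le h_{a+1}$. Obtain $H$ from $G$ by replacing $e^{-h_jz}$ with zero for all $j>a$. The surviving monomials~(\ref{eq-monomials}) have exponents at most $\ell$, and the deleted ones have exponents at least $h_{a+1}$. Since $\gamma=18N/h_{a+1}$, Lemma~\ref{lem-cut} and~(\ref{eq-G}) show that $H$ is holomorphic on $x\ge\gamma$ and that
\begin{equation}\label{eq-H}
 x\rho_\alpha\rho_\beta|H_{\alpha\beta}(z)|\le12K\qquad(x\ge\gamma).
\end{equation}
In particular, $G$ and $H$ are bounded there. For large $x$, the matrix $\Delta$ and its modified version have uniformly bounded inverses and differ by $O(e^{-h_{a+1}x})$. Hence $e^{h_{a+1}z}(G-H)$ is bounded on $x\ge\gamma$. In all other cases take $H=G$, for which~(\ref{eq-H}) also holds.

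Now let $\gamma\le x\le\gamma+1/\ell$, so that $x\le2/\delta_a$. Outside block $0$ we have $\rho_\alpha^2\ge h_\alpha/(1+2xh_\alpha)$. A short coordinate has $xh_\alpha\le2\Lambda$, and so $\sigma_\alpha\lesssim\rho_\alpha$. A long coordinate has $xh_\alpha\ge\Lambda$, and so $\rho_\alpha^2\ge1/(3x)$. Therefore
\begin{equation}\label{eq-theta}
 |\phi(z)|\lesssim x^{-\theta},
\end{equation}
where $2\theta$ is the number of short indices in the pair $(\alpha,\beta)$. This proves the pointwise bounds. When $\theta=1$, it also gives $\sqrt\gamma\,|\phi|\lesssim x^{-1/2}$.

If $a<m$ and $2\ell>h_{a+1}$, then $|I_k|=1/\ell\le\gamma$, and the integral bounds follow directly from~(\ref{eq-theta}). In the remaining cases $\phi$ is a quotient of functions of order $N$ with exponents in $[0,\ell]$. The integral bounds then follow from Lemma~\ref{lem-key}, applied to constant multiples of $\phi$ and $\sqrt\gamma\,\phi$.
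\end{proof}

\subsection{Passing from one scale to the next}

We measure orbits by their mean squares, an idea that goes back at least to van Casteren~\cite{casteren}. For $X\in\cH$ put
\[
 \cN_a(X)^2=\frac1{\delta_a}\int_0^{\delta_a}\|S(s)X\|^2\,ds,
\]
and define $\cN_a^*$ in the same way with $S^*$ in place of $S$. At level $a$, let $F(s)=\delta_a^{-1}S(s)X$ on $[0,\delta_a]$, and $F=0$ elsewhere. Then
\begin{equation}\label{eq-source}
 (S*F)(t)=S(t)X\quad(t\ge\delta_a),\qquad \int\|F(s)\|\,ds\le\cN_a(X).
\end{equation}
Write $g=\cF\hat F$ and $\tilde g_\beta=g_\beta/\sigma_\beta$.

\begin{lemma}\label{lem-source}
The function $g$ is entire and belongs to the Hardy space $H^2$ of the right half-plane. Moreover,
\begin{align*}
 \int_\bbR|\tilde g_\beta(\gamma+iy)|^2dy&\lesssim\cN_a(X)^2\qquad\text{for long }\beta,\\
 \sum_k\sup_{\Pi_k}|\tilde g_\beta|^2&\lesssim\cN_a(X)^2\qquad\text{for short }\beta.
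\end{align*}
\end{lemma}
\begin{proof}
We have $g_\beta=\hat\eta_\beta$, where $\eta_\beta=F_\beta$ in block $0$, and
\[
 \eta_\beta(t)=\int_0^{h_\beta}\big[F_\beta(t-s)\big](s)\,ds
\]
in the other blocks. This function is supported in $[0,\delta_a+h_\beta]$. For long $\beta$, Minkowski's inequality gives $\|\eta_\beta\|_{L^2}\le\int\|F\|$, and Plancherel's theorem gives the claim.

For short $\beta$, the support lies in $[0,2\ell]$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-eta}
 \|\eta_\beta\|_{L^2}^2\le\sigma_\beta^2\,\cN_a(X)^2/\delta_a.
\end{equation}
Bound $|g_\beta|^2$ at a point of $\Pi_k$ by its mean over a disk of radius $1/\ell$. As $k$ varies, these disks have bounded overlap. They lie in a vertical strip of width $3/\ell$ inside $x\ge-2/\ell$. Plancherel's theorem on each vertical line now gives $\sum_k\sup_{\Pi_k}|g_\beta|^2\le c\ell\|\eta_\beta\|_{L^2}^2$. Since $\ell/\delta_a=d\Lambda\lesssim1$, the claim follows.
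\end{proof}

\begin{lemma}\label{lem-step}
For $0\le a<m$ we have $\cN_{a+1}(X)\lesssim K\cN_a(X)$ and $\cN^*_{a+1}(X)\lesssim K\cN^*_a(X)$.
\end{lemma}
\begin{proof}
The second inequality is the first one for the adjoint network. To prove the first, note that $\|(S_0*F)(t)\|\le\cN_a(X)$ for all $t$, and that $(S-S_0)*F$ has Laplace transform $\cE Gg$.

The function $\cE(G-H)g$ is $e^{-h_{a+1}z}$ times an $H^2$ function on $x>\gamma$. By the Paley--Wiener theorem, its inverse transform vanishes on $(0,h_{a+1})$. We may therefore replace $G$ by $H$ on $(0,\delta_{a+1})=(0,1/\gamma)$. Plancherel's theorem and~(\ref{eq-source}) give
\[
 \cN_{a+1}(X)^2\lesssim\cN_a(X)^2+
 \sum_{\alpha,\beta}\int_\bbR\gamma\rho_\alpha(\gamma)^2\,
 |(H_{\alpha\beta}g_\beta)(\gamma+iy)|^2\,dy.
\]
The integrand is at most $K^2|\phi_{\alpha\beta}|^2|\tilde g_\beta|^2$ if $\alpha$ is long, and at most $\gamma$ times this quantity if $\alpha$ is short. For long $\beta$, use the pointwise bounds in Lemma~\ref{lem-H}(i) and (ii). For short $\beta$, use the bounds on each $I_k$ in (ii) and (iii). In both cases Lemma~\ref{lem-source} shows that the integral is $\lesssim K^2\cN_a(X)^2$.
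\end{proof}

Let $S$ act diagonally on $\cH^k$. Summing squares extends Lemmas~\ref{lem-source} and~\ref{lem-step} to $X\in\cH^k$ with the same constants. The functions $g_\beta$ then take values in $\bbC^k$.

\begin{lemma}\label{lem-piece}
Let $0\le a\le m$, and let $f=\sum_tc_te^{tz}$ have $k\times k$ coefficients and exponents $t\in[2\delta_a,4\delta_{a+1}]$. Then
\[
 |\langle f(\cA)X,Y\rangle|\lesssim K\|f\|_\infty\,\cN_a(X)\,\cN_a^*(Y)
 \qquad(X,Y\in\cH^k).
\]
\end{lemma}
\begin{proof}
Put $F_*(r)=\delta_a^{-1}S(r)^*Y$ on $[0,\delta_a]$, and $g_*=\cF J\hat F_*$. Lemma~\ref{lem-source} for the adjoint network applies to $g_*$, with $\cN_a^*(Y)$ on the right-hand side. Since every exponent is at least $2\delta_a$,
\[
 \langle f(\cA)X,Y\rangle
 =\iint\sum_t\big\langle(c_t\otimes S(t-r-s))F(s),F_*(r)\big\rangle\,dr\,ds.
\]
Split $S$ as $S_0+(S-S_0)$. On the lines, $S_0$ is a compression of the translation group of $L^2(\bbR)$, and it vanishes on block $0$. Hence $\|\sum_tc_t\otimes S_0(t-r-s)\|\le\|f\|_\infty$. By~(\ref{eq-source}), this part contributes at most $\|f\|_\infty\cN_a(X)\cN_a^*(Y)$.

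Extend $S-S_0$ by zero to negative times. For a fixed $k\times k$ matrix $Q$, the continuous function
\[
 t\mapsto\iint\big\langle(Q\otimes(S-S_0)(t-r-s))F(s),F_*(r)\big\rangle\,dr\,ds
\]
has Laplace transform $\sum_{\alpha,\beta}G_{\alpha\beta}(z)\langle Qg_\beta(z),g_{*\alpha}(\bar z)\rangle$. This transform belongs to $H^1$ on $x>\gamma$, so it can be inverted along $x=\gamma$. If $a<m$, then $4\delta_{a+1}<h_{a+1}$, and replacing $G$ by $H$ does not change the inverse transform at any exponent of $f$. If $a=m$, then $G=H$. The remaining contribution is therefore
\[
 \frac K{2\pi}\sum_{\alpha,\beta}\int_\bbR(\phi_{\alpha\beta}\Phi_{\alpha\beta})(\gamma+iy)\,dy,
 \qquad
 \Phi_{\alpha\beta}(z)=\langle f(z)\tilde g_\beta(z),\tilde g_{*\alpha}(\bar z)\rangle.
\]

The functions $\Phi_{\alpha\beta}$ are entire. By the Phragm\'en--Lindel\"of principle, $\|f(z)\|\le e^4\|f\|_\infty$ for $x\le\gamma$. If both indices are long, use Lemma~\ref{lem-H}(i), Lemma~\ref{lem-source} and the Cauchy--Schwarz inequality. If only $\beta$ is short, then (ii) and Lemma~\ref{lem-source} give $\int|\phi_{\alpha\beta}\tilde g_\beta|^2dy\lesssim\cN_a(X)^2$, and Cauchy--Schwarz applies again. The case in which only $\alpha$ is short is symmetric. If both are short, use~(\ref{eq-pairing}) together with
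\[
 \sum_i\sup_{\Pi_i}|\Phi_{\alpha\beta}|
 \le e^4\|f\|_\infty
 \Big(\sum_i\sup_{\Pi_i}|\tilde g_\beta|^2\Big)^{1/2}
 \Big(\sum_i\sup_{\Pi_i}|\tilde g_{*\alpha}|^2\Big)^{1/2},
\]
which holds because conjugation permutes the squares $\Pi_i$. In every case the integral is $\lesssim\|f\|_\infty\cN_a(X)\cN_a^*(Y)$ in modulus.
\end{proof}

We can now add up the contributions of the levels.

\begin{theorem}\label{thm-net}
There is an absolute constant $c$ such that every network~(\ref{eq-net}) satisfies
\[
 L\le N^{c(m+1)}K^{2m+1}.
\]
If $n_0=0$, then $K^{2m+1}$ may be replaced by $K^{2m-1}$.
\end{theorem}
\begin{proof}
Assume $K<\infty$, and let $f=\sum_tc_te^{tz}$ be as in Theorem~\ref{thm-paulsen}. Take $\delta_{m+1}$ larger than every exponent of $f$, and $4\delta_0$ smaller than every positive exponent. The de la Vall\'ee Poussin multiplier
\[
 \psi(t)=2(1-|t|/4)_+-(1-|t|/2)_+
\]
equals $1$ on $[-2,2]$ and vanishes outside $(-4,4)$. It is the Fourier transform of a function of $L^1$ norm at most $3$. Hence
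\[
 f=c_0+\sum_{a=0}^mf_a,\qquad
 f_a(z)=\sum_t\big(\psi(t/\delta_{a+1})-\psi(t/\delta_a)\big)c_te^{tz},
\]
where $\|c_0\|\le3\|f\|_\infty$ and $\|f_a\|_\infty\le6\|f\|_\infty$. The exponents of $f_a$ lie in $[2\delta_a,4\delta_{a+1}]$. Lemma~\ref{lem-piece}, followed by $a$ applications of Lemma~\ref{lem-step} to each vector, gives
\[
 |\langle f_a(\cA)X,Y\rangle|\le(N^cK)^{2a+1}\|f\|_\infty\,\cN_0(X)\,\cN_0^*(Y).
\]
Sum over $a$ and let $\delta_0\to0$. By strong continuity, $\cN_0(X)\to\|X\|$ and $\cN_0^*(Y)\to\|Y\|$. Theorem~\ref{thm-paulsen} gives the first assertion.

Suppose $n_0=0$. At level $1$, replace $F$ and $F_*$ by the point masses $X$ and $Y$ at time zero. Then $(S*F)(t)=S(t)X$ for all $t\ge0$, the total mass of $F$ is $\|X\|$, and $\eta_\beta=X_\beta$. For short $\beta$ we have $\sigma_\beta^2/\delta_1=\Lambda$, so~(\ref{eq-eta}) holds with $\|X\|$ in place of $\cN_1(X)$. The proofs of Lemmas~\ref{lem-source}--\ref{lem-piece} at level $1$ thus apply with $\|X\|$ and $\|Y\|$ in place of $\cN_1(X)$ and $\cN_1^*(Y)$. Each level $a\ge1$ now contributes $(N^cK)^{2a-1}$, and level $0$ still contributes $N^cK$.
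\end{proof}

\section{Upper bounds for delay differential and difference equations}
\label{sec-dde}

Our main theorem follows by writing a DDE as a network.

\begin{theorem}\label{thm-main}
There is an absolute constant $c$ such that every equation~(\ref{eq-dde}), with every norm~(\ref{eq-energy}), satisfies
\[
 K\le M\le L\le(n+1)^{c(m+1)^2}K^{2m+1}.
\]
In particular, if one of $\kappa$, $K$, $M$, $L$ is bounded over a family of equations and norms with fixed $n$ and $m$, then all four are.
\end{theorem}
\begin{proof}
Let $Z_j=(W_j+\dots+W_m)^{1/2}$, and put
\[
 \xi=u,\qquad v_j(t)=Z_ju(t-\tau_{j-1}),\qquad w_j(t)=Z_ju(t-\tau_j).
\]
Then
\[
 \dot\xi=A\xi+\sum_jB_jZ_j^{-1}w_j,\qquad v_1=Z_1\xi,\qquad v_{j+1}=Z_{j+1}Z_j^{-1}w_j.
\]
This is a network whose lines have lengths $\tau_j-\tau_{j-1}$, which we relabel in increasing order. The correspondence between states is unitary for the norm~(\ref{eq-energy}), and $N=(n+1)^{m+1}$. Apply Theorem~\ref{thm-net} and Proposition~\ref{prop-kappa}.
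\end{proof}

\begin{corollary}\label{cor-fund}
For $\omega\in\bbR$, let $\kappa_\omega$ be the constant $\kappa$ formed from the coefficients $A-\omega I$ and $e^{-\omega\tau_j}B_j$, with any weights as in~(\ref{eq-energy}). Then
\[
 \|\Psi(t)\|\le(n+1)^{c(m+1)^2}\kappa_\omega^{2m+1}e^{\omega t}\qquad(t\ge0).
\]
\end{corollary}
\begin{proof}
The equation with these coefficients has fundamental solution $e^{-\omega t}\Psi(t)$. Apply Theorem~\ref{thm-main} and Proposition~\ref{prop-kappa} to it.
\end{proof}

\begin{remark}\rm
The theorem also covers neutral equations, in which the left-hand side of~(\ref{eq-dde}) is the derivative of $\xi(t)=u(t)-\sum_jD_ju(t-\tau_j)$. One replaces $|u(t)|$ by $|\xi(t)|$ in~(\ref{eq-energy}) and substitutes $u=\xi+\sum_jD_jZ_j^{-1}w_j$ in the proof.
\end{remark}

We next consider difference equations
\begin{equation}\label{eq-diff}
 y_{k+1}=A_0y_k+\sum_{j=1}^mA_jy_{k-k_j},\qquad0=k_0<k_1<\dots<k_m,
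\end{equation}
in $\bbC^n$. Give the state $(y_k,\dots,y_{k-k_m})$ the squared norm
\[
 |y_k|^2+\sum_{j=1}^m\sum_{i=1}^{k_j}y_{k-i}^*W_jy_{k-i},
\]
with weights as before. The Euclidean norm is a special case.

\begin{corollary}\label{cor-diff}
Let $\cC$ be the companion matrix of~(\ref{eq-diff}), and let $K_\cC=\sup_{|\zeta|>1}(|\zeta|-1)\|(\zeta I-\cC)^{-1}\|$. Then
\[
 K_\cC\le\sup_{k\ge0}\|\cC^k\|\le(n+1)^{c(m+1)^2}K_\cC^{2m+1}.
\]
\end{corollary}
\begin{proof}
The Neumann series gives the first inequality, and $K_\cC\ge1$. For the second, read~(\ref{eq-diff}) as an equation for a function $y(t)$ of a real variable. It is a network with $n_0=0$ and $m+1$ lines. One line has length $1$, input $y(t+1)$ and output $y(t)$. The others have lengths $k_j-k_{j-1}$ and are as in the proof of Theorem~\ref{thm-main}.

Identify the state at time $t$ with the function $Y(s)=(y(t+s),\dots,y(t+s-k_m))$ on $(0,1)$. Then $S(k)$ is multiplication by $\cC^k$. With $\zeta=e^{-z}$,
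\[
 (R(z)Y)(s)=\int_s^1e^{-z(r-s)}Y(r)\,dr
 +e^{-z(1-s)}\,\cC(I-\zeta\cC)^{-1}\int_0^1e^{-zr}Y(r)\,dr.
\]
Therefore $x\|R(z)\|\le1+(1-|\zeta|)\|\cC(I-\zeta\cC)^{-1}\|$. The matrix
\[
 \cC(I-\zeta\cC)^{-1}=\zeta^{-1}\big((I-\zeta\cC)^{-1}-I\big)
\]
has norm at most $4K_\cC/(1-|\zeta|)$ for $1/2\le|\zeta|<1$. By the maximum principle its norm is at most $8K_\cC$ for $|\zeta|\le1/2$. Thus $K\le9K_\cC$, and the second assertion of Theorem~\ref{thm-net} gives the exponent $2(m+1)-1$.
\end{proof}

\begin{example}\rm
The forward Euler discretization of the laser model in~\cite{green}, as carried out in~\cite{hood}, is an equation~(\ref{eq-diff}) with $n=3$ and $m=1$, where $k_1$ is the number of steps per delay. The classical Kreiss theorem bounds its powers by $3e(k_1+1)K_\cC$. Corollary~\ref{cor-diff} bounds them by $CK_\cC^3$, with one constant $C$ for all meshes and all values of the model parameters.
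\end{example}

\section{Lower bounds}
\label{sec-lower}

To attain the exponent, we pass a pulse through widely separated delays, first in increasing and then in decreasing order.

\begin{theorem}\label{thm-sharp}
For every $m\ge1$ and $b\ge1$ there are an exponentially stable equation~(\ref{eq-dde}) with $n=2m+1$ and real coefficients, and a norm~(\ref{eq-energy}), such that
\[
 K\le4b,\qquad
 M\ge\sup_{t\ge0}\|\Psi(t)\|\ge\frac{b^{2m+1}}{e\sqrt{2m}},\qquad
 \kappa_0\le2.
\]
Consequently, no bound $M\le C(n,m)K^p$ with $p<2m+1$ holds for all equations~(\ref{eq-dde}) and all norms~(\ref{eq-energy}).
\end{theorem}
\begin{proof}
Let $\lambda=(2nb^{2m+2})^2$ and $\tau_j=\lambda^j$ for $1\le j\le m$. Put $\theta_k=\lambda^{\min(k,2m+1-k)}$ for $0\le k\le2m+1$. Consider
\[
 \dot u_0=-u_0,\qquad
 \dot u_k(t)=-u_k(t)+b_ku_{k-1}(t-\theta_k)\quad(1\le k\le2m),
\]
where $b_k=b$ for $k<2m$ and $b_{2m}=b^2$. Use the squared norm
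\[
 |u(t)|^2+b^2\sum_{k=1}^{2m}\int_{t-\theta_k}^t|u_{k-1}(s)|^2\,ds
 +\frac1{\tau_m}\int_{t-\tau_m}^t|u(s)|^2\,ds,
\]
which has the form~(\ref{eq-energy}). We have $\det T(z)=(z+1)^n$, so the equation is exponentially stable. The inverse of $T$ is lower triangular, with
\[
 (T^{-1})_{lk}=\frac{b_{k+1}\cdots b_l\;e^{-(\theta_{k+1}+\dots+\theta_l)z}}{(z+1)^{l-k+1}}
 \qquad(l\ge k).
\]
Hence $\Psi_{2m,0}(t)=b^{2m+1}s^{2m}e^{-s}/(2m)!$ when $s=t-\theta_1-\dots-\theta_{2m}\ge0$. Taking $s=2m$ and using Stirling's inequality gives the bound on $\Psi$.

The matrices $U$ and $V$ are diagonal. Their entries satisfy
\begin{equation}\label{eq-UV}
 U_{ll}\le b^2\Big(2+\min\Big(\theta_{l+1},\frac1{2x}\Big)\Big),\qquad
 V_{kk}\le b^2\Big(1+\min\Big(\theta_k,\frac1{2x}\Big)\Big).
\end{equation}
The factor $b^2$ can be omitted from the first bound when $l=2m$, and from the second when $k<2m$. So every diagonal entry of $xU^{1/2}T^{-1}V^{1/2}$ has modulus at most
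\[
 \frac{x}{1+x}\,b\Big(2+\frac1{2x}\Big)\le2b.
\]

For $l>k$, put $\theta=\min(\theta_k,\theta_{l+1})\ge1$. If $k<m$, then $\theta_{k+1}=\lambda\theta_k$. If $k\ge m$, then $\theta_{k+1}\ge\lambda\theta_{l+1}$. In either case
\[
 |(T^{-1})_{lk}|\le b^{2m+1}e^{-\lambda\theta x}.
\]
By~(\ref{eq-UV}), the $(l,k)$ entry of $xU^{1/2}T^{-1}V^{1/2}$ has modulus at most
\[
 b^{2m+3}\,x\sqrt{3\theta(2+1/x)}\;e^{-\lambda\theta x}
 \le2b^{2m+3}\lambda^{-1/2}=b/n.
\]
Thus $\kappa\le3b$, and $K\le4b$ by Proposition~\ref{prop-kappa}. Without the weights, the same entry bounds give $\kappa_0\le1+nb^{2m+1}/\lambda\le2$. Letting $b\to\infty$ proves the last assertion.
\end{proof}

\begin{remark}\rm
In these examples $\kappa_0$ stays bounded while the peak of $\Psi$ tends to infinity. So the lower bound~(\ref{eq-kappa0}) of~\cite{hood} has no converse depending only on $n$ and $m$, and the factors $U$ and $V$ cannot be dropped from Corollary~\ref{cor-fund}.
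\end{remark}

\begin{example}\label{ex-plain}\rm
A linear bound also fails in the unweighted norm. Take $n=m+2$, $b\ge1$, and
\begin{gather*}
 \dot u_0=-u_0,\qquad\dot u_1=-u_1+bu_0,\\
 \dot u_{k+1}(t)=-u_{k+1}(t)+bu_k(t-\lambda^k)\qquad(1\le k\le m).
\end{gather*}
Now $U\le(1+1/(2x))I$. The matrix $V$ is diagonal, with $V_{00}=V_{11}=1$ and $V_{k+1,k+1}\le1+b^2\min(\lambda^k,1/(2x))$. The diagonal entries and the $(1,0)$ entry of $xU^{1/2}T^{-1}V^{1/2}$ have modulus at most $b$. Every other nonzero entry $(l,k)$ contains the factor $e^{-\lambda^{l-1}z}$, while $V_{kk}\le2b^2\lambda^{l-2}$. It is therefore $O(b^{m+2}\lambda^{-1/2})$, uniformly in $x>0$. For large $\lambda$ we obtain $K\le4b$, whereas $\Psi_{m+1,0}$ shows that $M\ge b^{m+1}/(e\sqrt{m+1})$.
\end{example}

\section{Conclusion}
\label{sec-conc}

For $n$ equations with $m$ constant point delays, the pseudospectra of a rescaled characteristic matrix control both worst-case growth in the energy norm and the best quadratic Lyapunov--Krasovskii bound. The control is uniform in the delays, coefficients and weights, and its optimal exponent over this class is $2m+1$. We have not optimized the factor $(n+1)^{c(m+1)^2}$, and for an individual equation a contour bound may be numerically smaller. For the unweighted norm alone, Theorem~\ref{thm-main} and Example~\ref{ex-plain} place the optimal exponent between $m+1$ and $2m+1$, but do not determine it. Distributed delays and Kreiss constants in the supremum norm are not treated here.

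\begin{thebibliography}{99}

\bibitem{arnold}
{\sc L.~Arnold}, {\em Polynomial gaps below linear growth for Kreiss bounded semigroups and operators}, arXiv:2608.13397.

\bibitem{bierkens}
{\sc J.~Bierkens}, {\em Dissipativity of the delay semigroup}, arXiv:1202.3792.

\bibitem{borovykh}
{\sc N.~Borovykh and M.~N. Spijker}, {\em Resolvent conditions and bounds on the powers of matrices, with relevance to numerical stability of initial value problems}, J. Comput. Appl. Math., 125 (2000), pp.~41--56.

\bibitem{eisner}
{\sc T.~Eisner and H.~Zwart}, {\em Continuous-time Kreiss resolvent condition on infinite-dimensional spaces}, Math. Comp., 75 (2006), pp.~1971--1985.

\bibitem{green}
{\sc K.~Green and T.~Wagenknecht}, {\em Pseudospectra and delay differential equations}, J. Comput. Appl. Math., 196 (2006), pp.~567--578.

\bibitem{hood}
{\sc A.~Hood and D.~Bindel}, {\em Pseudospectral bounds on transient growth for higher order and constant delay differential equations}, arXiv:1611.05130.

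\bibitem{jacob}
{\sc B.~Jacob and J.~R. Partington}, {\em The Weiss conjecture on admissibility of observation operators for contraction semigroups}, Integral Equations Operator Theory, 40 (2001), pp.~231--243.

\bibitem{kreiss}
{\sc H.-O. Kreiss}, {\em \"Uber Matrizen die beschr\"ankte Halbgruppen erzeugen}, Math. Scand., 7 (1959), pp.~71--80.

\bibitem{leveque}
{\sc R.~J. LeVeque and L.~N. Trefethen}, {\em On the resolvent condition in the Kreiss matrix theorem}, BIT, 24 (1984), pp.~584--591.

\bibitem{lizhou}
{\sc X.~Li and B.~Zhou}, {\em Sharp similarity bounds for transient peaks of matrix powers and exponentials}, arXiv:2612.44172.

\bibitem{paulsen}
{\sc V.~Paulsen}, {\em Completely Bounded Maps and Operator Algebras}, Cambridge University Press, 2002.

\bibitem{plischke}
{\sc E.~Plischke}, {\em Transient Effects of Linear Dynamical Systems}, PhD thesis, Universit\"at Bremen, 2005.

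\bibitem{polya}
{\sc G.~P\'olya and G.~Szeg\H{o}}, {\em Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{spijker91}
{\sc M.~N. Spijker}, {\em On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem}, BIT, 31 (1991), pp.~551--555.

\bibitem{spijker97}
{\sc M.~N. Spijker}, {\em Numerical stability, resolvent conditions and delay differential equations}, Appl. Numer. Math., 24 (1997), pp.~233--246.

\bibitem{tijdeman}
{\sc R.~Tijdeman}, {\em On the number of zeros of general exponential polynomials}, Indag. Math., 33 (1971), pp.~1--7.

\bibitem{titchmarsh}
{\sc E.~C. Titchmarsh}, {\em The Theory of the Riemann Zeta-Function}, 2nd ed., Oxford University Press, 1986.

\bibitem{trefethen}
{\sc L.~N. Trefethen and M.~Embree}, {\em Spectra and Pseudospectra}, Princeton University Press, 2005.

\bibitem{turan}
{\sc P.~Tur\'an}, {\em On a New Method of Analysis and Its Applications}, Wiley, 1984.

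\bibitem{casteren}
{\sc J.~A. van Casteren}, {\em Operators similar to unitary or selfadjoint ones}, Pacific J. Math., 104 (1983), pp.~241--255.

\bibitem{vitse}
{\sc P.~Vitse}, {\em Functional calculus under Kreiss type conditions}, Math. Nachr., 278 (2005), pp.~1811--1822.

\end{thebibliography}

\end{document}
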